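\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\lo}{\underline\theta}
\newcommand{\dd}{\mathsf d}

\title{Ill-Posedness of Sharp Treatment Effect Bounds under Monotone Treatment Response with a Three-Valued Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast sharp bounds on the average treatment effect can be approximated and learned when a randomly assigned discrete instrument is combined with order restrictions on bounded potential outcomes. The answer changes between two and three instrument values. Take a binary treatment, monotone treatment response, at least three instrument values, and no restriction on how treatment responds to the instrument. We show that the sharp lower bound is discontinuous on a class of infinitely differentiable densities that are bounded away from zero and have known bounds on all derivatives. Within this class, outcome discretization and uniformly valid confidence regions can converge more slowly than any prescribed rate, and no algorithm computes the bound from the densities. With $L$ outcome values, the worst-case sample size needed for a small fixed accuracy is $e^{\Theta(L)}$. With a binary instrument, $O(L^3)$ observations suffice for any finite treatment, any restriction on treatment response types, and any order restrictions. In that case, if the densities have bounded variation, $L$ equal bins approximate the identified set to within $O(L^{-1/2})$.
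\end{abstract}

\section{Introduction}

This paper asks when a sharp identified set for a treatment effect is within reach of the data. Bai, Huang, Moon, Santos, Shaikh and Vytlacil (2024) treat restrictions on treatment choice and restrictions on potential outcomes in a single linear system. Under regularity conditions, their test controls size even when the number of cells is almost as large as the sample size. For a continuous outcome they use $L$ bins and prove that nothing is lost, up to closure, as $L\to\infty$. These results do not say how many bins or observations are needed before a confidence region is close to the sharp set. We show that the answer depends on an interaction between order restrictions and the number of instrument values.

Our negative results concern one of the simplest models in that framework. The treatment is binary, the instrument is randomly assigned and takes at least three values, and the only other restriction is the monotone treatment response assumption $Y(1)\ge Y(0)$ of Manski (1997). Theorem \ref{thm:smooth} shows that the sharp lower bound on the average treatment effect can jump along a sequence of strictly positive densities that converge with all their derivatives. For any prescribed rate, it also gives one such smooth distribution at which every partition into intervals, and every uniformly valid confidence region, fails to attain that rate. Theorem \ref{thm:finite} shows that with $L$ outcome values the worst-case sample size needed for a small fixed accuracy is exponential in $L$, even when all cell probabilities are of the same order.

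Theorem \ref{thm:stable} shows that both ingredients are needed. Without order restrictions, identified sets for average effects are Lipschitz in total variation, with a constant that does not depend on the outcome support. With a binary instrument and arbitrary order restrictions, the Lipschitz constant grows at most linearly in $L$, and there is a square-root modulus of continuity at densities of bounded variation. These statements hold for every finite treatment and every restriction on treatment response types. They yield rates for the discretization of Bai et al.\ (2024).

Linear programming bounds with an independent instrument go back to Balke and Pearl (1997). Kitagawa (2021) treats continuous outcomes with a binary instrument. Manski and Pepper (2000) and Machado, Shaikh and Vytlacil (2019) combine instruments with monotone response, and Kaido and Ponomarev (2025) derive testable implications of general support restrictions. Three recent negative results are closest to ours.
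\begin{itemize}
\item Boushehrian et al.\ (2026) show that analytical instrumental variable bounds need exponentially many terms in $L$. Their model has no order restrictions, so by Theorem \ref{thm:stable} its bounds are nevertheless well conditioned.
\item Mirzanejad (2026, Theorem 5) shows that a small mesh does not guarantee a small loss of sharpness. The example consists of four-point distributions whose atoms approach each other with the mesh. Our distribution is fixed and smooth, and defeats every sequence of interval partitions.
\item Voronin (2025) shows that the value of a linear program cannot be estimated uniformly consistently when its constraint matrix is estimated. He contrasts this with a known matrix, for which the value is Lipschitz in the data. Our matrix is known, as in Fang et al.\ (2023). We show that the Lipschitz constant can grow exponentially with the outcome support while the treatment and instrument supports stay fixed.
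\end{itemize}
We know of no earlier result showing that monotone treatment response destroys the continuity of sharp bounds at smooth densities.

Section \ref{sec:setup} gives the setup and Section \ref{sec:ex} some examples. Sections \ref{sec:neg} and \ref{sec:pos} state the negative and positive results. Proofs are in Appendix \ref{app}.

\section{Setup and Notation}\label{sec:setup}

We observe an outcome $Y\in\mathcal Y$, a treatment $D\in\mathcal D$ and an instrument $Z\in\mathcal Z$. The sets $\mathcal D\supseteq\{0,1\}$ and $\mathcal Z$ are finite. The set $\mathcal Y$ is either $[0,1]$ or the grid $\mathcal Y_L=\{0,1/L,\dots,(L-1)/L\}$. The response type is $R=(R_o,R_t)$, where $R_o=(Y(d):d\in\mathcal D)$ and $R_t=(D(z):z\in\mathcal Z)$. The observed variables satisfy $D=D(Z)$ and $Y=Y(D)$.

\begin{assumption}[Random Assignment]\label{as:z}
$Z$ is uniform on $\mathcal Z$ and independent of $R$.
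\end{assumption}

A model is specified by a nonempty set $\mathcal T\subseteq\mathcal D^{\mathcal Z}$ and, for each $t\in\mathcal T$, a partial order $\preceq_t$ on $\mathcal D$.

\begin{assumption}[Order Restrictions]\label{as:r}
With probability one, $R$ belongs to
\[
\mathcal R=\{(r_o,t):t\in\mathcal T,\ y(d)\le y(e)\text{ whenever }d\preceq_t e\}.
\]
\end{assumption}

Both assumptions are maintained unless stated otherwise. A model has \emph{no order restrictions} if no $\preceq_t$ compares two distinct treatments. Let $\mathbf Q$ be the set of distributions on $\mathcal R$, let $P_Q$ be the law of $(Y,D,Z)$ when $R\sim Q$, and let $\mathbf P=\{P_Q:Q\in\mathbf Q\}$. Put
\[
\theta(Q)=E_Q[Y(1)-Y(0)],\qquad \Theta_0(P)=\{\theta(Q):Q\in\mathbf Q,\ P_Q=P\},\qquad \lo(P)=\min\Theta_0(P).
\]
The minimum exists for $P\in\mathbf P$ by weak compactness. The \emph{densities} of $P$ are the Lebesgue densities of the measures $P\{Y\in\cdot\,,D=d\mid Z=z\}$.

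We write $\|\cdot\|$ for the total variation norm, that is, the $L^1$ norm of a density. For $Q\in\mathbf Q$ let $\pi_t=Q\{R_t=t\}$ and $F_{d,t}(y)=Q\{Y(d)\le y,R_t=t\}$. Using primes for $Q'$, define
\begin{equation}\label{eq:d}
\dd(Q,Q')=\sum_t|\pi_t-\pi_t'|+\sum_{d,t}\int_0^1|F_{d,t}-F'_{d,t}|\,dy .
\end{equation}
Since $E_Q[Y(d)I\{R_t=t\}]=\pi_t-\int_0^1F_{d,t}$, we have $|\theta(Q)-\theta(Q')|\le\dd(Q,Q')$. In the same way, $\dd$ controls average effects conditional on any union of principal strata whose probability is bounded away from zero.

For a partition of $[0,1]$ into $L$ intervals, the \emph{cell probabilities} of $P$ are the joint probabilities of the interval containing $Y$, the treatment and the instrument. Let $\Theta_{0,L}(P)$ be the set of parameter values accepted by the discretized system in Bai et al.\ (2024, Section 5). We use two facts that follow from its construction. First, it contains $\Theta_0(P)$ and depends on $P$ only through the cell probabilities. Second, each of its points is within twice the largest bin width of $\theta(Q')$ for some $Q'\in\mathbf Q$ that reproduces those probabilities.

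Fix $\alpha\in(0,1/2)$. A confidence region $\mathcal C_n$, based on $n$ i.i.d.\ observations, is \emph{valid} over a class if $P\{\theta\in\mathcal C_n\}\ge1-\alpha$ for all $P$ in the class and all $\theta\in\Theta_0(P)$. Its \emph{excess} is $\sup_{\theta\in\mathcal C_n}\operatorname{dist}(\theta,\Theta_0(P))$, or zero if it is empty. For $\mathcal Y=\mathcal Y_L$, let $e_{n,L}$ be the infimum, over regions valid over $\mathbf P$, of the supremum over $\mathbf P$ of the expected excess. Positive constants $c$ and $C$ depend only on the model and on $\alpha$, and may change from line to line.

\section{Examples}\label{sec:ex}

The response type restrictions in all the numbered examples of Bai et al.\ (2024) have the form in Assumption \ref{as:r}. We single out three cases.

\begin{example}[Monotone treatment response]\label{ex:mtr}
Let $\mathcal D=\{0,1\}$ and $\mathcal T=\mathcal D^{\mathcal Z}$, and require $Y(1)\ge Y(0)$. An instance is an experiment that compares several ways of encouraging a harmless treatment, without assuming that everyone ranks the encouragements alike.
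\end{example}

\begin{example}[Two-arm experiments]\label{ex:two}
Let $|\mathcal Z|=2$, with $\mathcal D$, $\mathcal T$ and the orders arbitrary. This covers the design of Kline and Walters (2016), with or without the assumption that preschool does no harm.
\end{example}

\begin{example}[Restrictions on treatment choice only]\label{ex:none}
One-sided noncompliance, encouragement designs and revealed preference arguments restrict $\mathcal T$ and impose no order restrictions.
\end{example}

\section{Instability with Three Instrument Values}\label{sec:neg}

Given constants $M_0,M_1,\dots$, let $\mathbf S$ be the set of $P\in\mathbf P$ whose densities are infinitely differentiable on $[0,1]$, are at least $1/4$, and have $C^k$ norm at most $M_k$ for every $k$.

\begin{theorem}\label{thm:smooth}
Consider Example \ref{ex:mtr} with $|\mathcal Z|\ge3$ and $\mathcal Y=[0,1]$. There are constants $M_k$ for which the following hold.
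\begin{enumerate}
\item[(i)] There are $c>0$ and $P_K,P_\infty\in\mathbf S$ such that the densities of $P_K$ converge to those of $P_\infty$ in every $C^k$ norm, but $\lo(P_K)\ge\lo(P_\infty)+c$ for all large $K$.
\item[(ii)] For every positive sequence $\epsilon_n\to0$ there is a $P\in\mathbf S$ with the following property. For all large $n$ and every partition of $[0,1]$ into at most $n$ intervals, some $P'\in\mathbf S$ has the same cell probabilities as $P$ and satisfies
\[
\|P-P'\|\le n^{-2},\qquad \lo(P')\le\lo(P)-\epsilon_n .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:neg}
In the setting of Theorem \ref{thm:smooth}, let $\epsilon_n\to0$ be positive and let $P$ be as in part (ii).
\begin{enumerate}
\item[(i)] For all large $L$, every partition into $L$ intervals gives $\inf\Theta_{0,L}(P)\le\lo(P)-\epsilon_L$.
\item[(ii)] If $\mathcal C_n$ is valid over $\mathbf S$, or uniformly asymptotically valid, then
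\[
\liminf_{n\to\infty}P\{\inf\mathcal C_n\le\lo(P)-\epsilon_n\}\ge1-\alpha .
\]
\item[(iii)] No estimator of $\lo$ is uniformly consistent over $\mathbf S$.
\item[(iv)] No algorithm returns $\lo$ to within $c/3$ throughout $\mathbf S$ when given programs that compute the densities and all their derivatives to any requested accuracy.
\end{enumerate}
\end{corollary}

Thus no rate can be attached to the convergence in Theorem 5.1 of Bai et al.\ (2024), even for smooth densities and partitions chosen with knowledge of $P$. Theorem \ref{thm:smooth}(i) also rules out a formula for $\lo$ of the usual kind, built from finitely many integrals, maxima and minima of the densities. Such a formula would be continuous under uniform convergence.

For discrete outcomes the same mechanism has an exponential cost.

\begin{theorem}\label{thm:finite}
Consider Example \ref{ex:mtr} with $|\mathcal Z|\ge3$ and $\mathcal Y=\mathcal Y_L$. For all large $L$ and all $n$,
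\[
c\min\{1,e^{cL}/\sqrt n\}\le e_{n,L}\le C\min\{1,e^{CL}/\sqrt n\}.
\]
The lower bound remains true if coverage and excess are evaluated only at distributions for which every $P\{Y=y,D=d\mid Z=z\}$ lies between $1/(4L)$ and $C/L$.
\end{theorem}

These distributions satisfy the balance condition in Assumption 4.1(iii) of Bai et al.\ (2024). There is no conflict with their inference result, which concerns size. Theorem \ref{thm:finite} limits the power of every valid procedure.

To see the mechanism, read the outcome axis as time. A unit of type $t$ enters a stock at time $Y(0)$ and leaves it at time $Y(1)$. Monotone treatment response says that no stock is ever negative. Write types as strings $D(1)D(2)D(3)$. Among untreated outcomes with a given value, the two exchanges
\begin{equation}\label{eq:swap}
[101]+[110]\longrightarrow[100],\qquad [100]+[001]\longrightarrow[010]+2\,[101]
\end{equation}
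are invisible in the data. Let $r(y)$ and $s(y)$ be their cumulative amounts. If the stocks of types $100$ and $101$ would otherwise be zero, the path $(r,s)$ must stay in the wedge $s\le r\le2s$.

We arrange the data so that $r$ and $s$ can increase only on alternating intervals. A path at the apex of the wedge then cannot move. A path that starts slightly away from the apex can zigzag outward geometrically, and doing so lowers the average effect. The picture resembles the spirals behind nonuniqueness in oblique reflection problems (Bernard and El Kharroubi, 1991). The main work is to show that no other reallocation of types can start the path.

\begin{remark}
The distributions we construct lie on the boundary of the model: the testable inequality \eqref{eq:static} below holds with equality. Our results are worst-case statements about the lower endpoint. We do not claim that such distributions are typical, and we have not tried to make $c$ large.
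\end{remark}

\section{Stability with Two Instrument Values or No Order Restrictions}\label{sec:pos}

The next theorem repairs a distribution of response types that fits the data approximately, so that it fits exactly.

\begin{theorem}\label{thm:stable}
Consider any model satisfying Assumptions \ref{as:z} and \ref{as:r}. Let $P\in\mathbf P$, $Q'\in\mathbf Q$ and $\epsilon=\|P-P_{Q'}\|$. In each case below, some $Q\in\mathbf Q$ with $P_Q=P$ satisfies the stated bound.
\begin{enumerate}
\item[(i)] If there are no order restrictions, then $\|Q-Q'\|\le C\epsilon$.
\item[(ii)] If $\mathcal Y=\mathcal Y_L$, then $\dd(Q,Q')\le e^{CL}\epsilon$. If also $|\mathcal Z|=2$, then $\dd(Q,Q')\le CL\epsilon$.
\item[(iii)] If $\mathcal Y=[0,1]$, $|\mathcal Z|=2$, and $P$ has densities of variation at most $M$, where $M\ge1$, then $\dd(Q,Q')\le C\sqrt{M\epsilon}$.
\end{enumerate}
\end{theorem}

No part requires $P$ to lie in the interior of the model, and part (iii) places no smoothness condition on $Q'$.

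\begin{corollary}\label{cor:pos}
In Example \ref{ex:two}, $e_{n,L}\le CL^{3/2}/\sqrt n$. In Example \ref{ex:none}, $e_{n,L}\le C\sqrt{L/n}$. Now let $\mathcal Y=[0,1]$, and let $P\in\mathbf P$ have densities of variation at most $M\ge1$.
\begin{enumerate}
\item[(i)] With $L$ equal bins, the Hausdorff distance between $\Theta_{0,L}(P)$ and $\Theta_0(P)$ is at most $CM/\sqrt L$ in Example \ref{ex:two} and at most $CM/L$ in Example \ref{ex:none}.
\item[(ii)] In Example \ref{ex:two} there is a confidence region that does not depend on $M$, is valid over all of $\mathbf P$ for every $n$, and has expected excess at most $CMn^{-1/6}$ at $P$.
\end{enumerate}
\end{corollary}

We do not claim that these polynomial rates are optimal.

\begin{remark}
The square root in Theorem \ref{thm:stable}(iii) cannot be improved. Let $\mathcal Z=\{1,2\}$, $\mathcal D=\{0,1,2,3\}$, $\mathcal T=\mathcal D^{\mathcal Z}$ and $Y(0)\le\dots\le Y(3)$. For an integer $N\ge2$, give treatments $0$ and $1$ the densities $\frac12\pm N^{-1}\sin(2\pi Ny)$ when $Z=1$. Give treatments $2$ and $3$ the density $\frac12$ when $Z=2$. The outcome has the same law in both arms, so $Y(D(1))=Y(D(2))$ almost surely. Type $(0,2)$ therefore has probability at most $\frac12-\frac1{\pi N}$. Now mix in, with weight $N^{-2}$, a population split equally between types $(0,2)$ and $(1,3)$, with $Y(D(1))=0$ and $Y(D(2))=1$. By Lemma \ref{lem:flow}, those two types alone can generate the mixture, each with probability $\frac12$. Here $M=4$ and $\epsilon\le2N^{-2}$.
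\end{remark}

With three or more instrument values, the sensitivity analysis suggested in Remark 4.2 of Bai et al.\ (2024) offers a remedy, at the price of a wider set. For $\kappa\in(0,1]$, let $\mathbf Q^\kappa$ consist of the distributions with $Q\{R_t\in\mathcal T\}=1$ and $Q\{R\in\mathcal R\}\ge1-\kappa$.

\begin{corollary}\label{cor:relax}
In any model, let $P\in\mathbf P$ and $Q'\in\mathbf Q^\kappa$. Then some $Q\in\mathbf Q^\kappa$ satisfies $P_Q=P$ and $\|Q-Q'\|\le C\|P-P_{Q'}\|/\kappa$.
\end{corollary}

\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Flows}

Let $\mathcal O=\{(d,t):t\in\mathcal T,\ d\in t(\mathcal Z)\}$. A \emph{flow} for $P$ is a family $(m_{d,t}:(d,t)\in\mathcal O)$ of nonnegative measures on $\mathcal Y$ with two properties:
\begin{enumerate}
\item[(a)] $\sum_{t:t(z)=d}m_{d,t}=P\{Y\in\cdot\,,D=d\mid Z=z\}$ for all $d$ and $z$.
\item[(b)] For $d,e\in t(\mathcal Z)$, the \emph{stock} $x_{t,d,e}(y)=m_{d,t}[0,y]-m_{e,t}[0,y]$ vanishes at $y=1$, and is everywhere nonnegative if $d\preceq_te$.
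\end{enumerate}
These are the constraints of a separated continuous linear program (Anderson and Nash, 1987). For a flow, let $\pi_t$ be the common mass of the measures $m_{d,t}$, and let $F_{d,t}$ be their distribution functions. Define $\dd(m,m')$ by \eqref{eq:d}, with the second sum restricted to $\mathcal O$.

\begin{lemma}\label{lem:flow}
For $Q\in\mathbf Q$, the measures $Q\{Y(d)\in\cdot\,,R_t=t\}$ form a flow for $P_Q$. Conversely, let $m$ be a flow for $P$ and let $Q'\in\mathbf Q$ have flow $m'$. Then some $Q\in\mathbf Q$ has flow $m$, so that $P_Q=P$, and satisfies $\dd(Q,Q')\le C\dd(m,m')$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, define for all $d\in\mathcal D$ and $t\in\mathcal T$
\[
\tilde F_{d,t}=\min\Big\{\pi_t,\ \min_{e\preceq_td}F_{e,t},\ \max\big\{F'_{d,t}+(\pi_t-\pi'_t)_+,\ \max_{e\succeq_td}F_{e,t}\big\}\Big\},
\]
where $e$ ranges over $t(\mathcal Z)$ and empty extrema are omitted. This is the distribution function of a measure on $\mathcal Y$ of mass $\pi_t$. It equals $F_{d,t}$ when $(d,t)\in\mathcal O$, and $\tilde F_{d,t}\ge\tilde F_{e,t}$ when $d\preceq_te$. Give type $t$ probability $\pi_t$, and generate its potential outcomes by evaluating the quantile functions of $\tilde F_{d,t}/\pi_t$ at one common uniform variable. The resulting $Q$ lies in $\mathbf Q$. The displayed formula is pointwise Lipschitz in $\pi_t$ and the $F_{e,t}$, and it returns $F'_{d,t}$ when $m=m'$. This gives the bound.
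\end{proof}

In Example \ref{ex:mtr}, each nonconstant type has one stock $x_t=x_{t,0,1}$ and contributes $\int x_t$ to $\theta$. A constant type contributes a nonnegative amount, which can be set to zero without changing the flow. Hence
\begin{equation}\label{eq:lower}
\lo(P)=\min\Big\{\int_0^1\sum_{t\text{ nonconstant}}x_t(y)\,dy:\ m\text{ is a flow for }P\Big\}.
\end{equation}

\subsection{A family of distributions}

For the negative results it is enough to treat $\mathcal Z=\{1,2,3\}$. Any further instrument value can be given the same conditional law as $z=3$. This leaves $\Theta_0$ unchanged, since the extra potential treatments can be dropped or set equal to $D(3)$.

To avoid fractions, we stretch the outcome range to $[0,11]$ and multiply all conditional probabilities by $39$. Let $p_0(y),p_1(y)\in\mathbf R^3$ collect the densities for $D=0$ and $D=1$ across $z$. Identifying each measure with its density, property (a) reads
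\begin{equation}\label{eq:obs}
p_0=\sum_{t\ne111}m_{0,t}\,\big((1,1,1)-t\big),\qquad p_1=\sum_{t\ne000}m_{1,t}\,t .
\end{equation}
Write $[t]$ for unit density on type $t$. Table \ref{tab} lists densities $\mu_0^j$ and $\mu_1^j$ for eleven phases, with the vectors that they produce through \eqref{eq:obs}.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{rllccc}
\toprule
$j$&$\mu_0^j$&$\mu_1^j$&$p_0$&$p_1$&cumulative difference\\
\midrule
1&$[100]+[101]+[010]+2[110]$&$[100]+[101]+[110]$&$(1,2,4)$&$(3,1,1)$&$(1,0,1,0)$\\
2&$[100]+[101]+[010]$&$[100]+[101]+[110]$&$(1,2,2)$&$(3,1,1)$&$(2,0,0,0)$\\
3&$[010]+[001]$&$[111]$&$(2,1,1)$&$(1,1,1)$&$(3,1,0,0)$\\
4&$[010]+[001]+6[011]$&$[111]$&$(8,1,1)$&$(1,1,1)$&$(4,2,0,6)$\\
5&$[010]+[001]$&$[110]+[011]$&$(2,1,1)$&$(1,2,1)$&$(5,3,-1,5)$\\
6&$[110]+[001]$&$5[010]+[110]+[011]$&$(1,1,1)$&$(1,7,1)$&$(0,4,-1,4)$\\
7&$[110]+[001]$&$[110]+[011]$&$(1,1,1)$&$(1,2,1)$&$(0,5,-1,3)$\\
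8&$[101]+[110]+[001]$&$[101]+[011]$&$(1,2,1)$&$(1,1,2)$&$(0,6,0,2)$\\
9&$[101]+[110]+[001]$&$8[001]+[101]+[011]$&$(1,2,1)$&$(1,1,10)$&$(0,-1,1,1)$\\
10&$[101]+[110]+[001]$&$[001]+[101]+[011]$&$(1,2,1)$&$(1,1,3)$&$(0,-1,2,0)$\\
11&$[000]$&$3[110]+[111]$&$(1,1,1)$&$(4,4,1)$&$(0,-1,-1,0)$\\
\bottomrule
\end{tabular}
\caption{The last column is $\sum_{i\le j}(\mu_0^i-\mu_1^i)$ for the types $(010,001,110,011)$. For types $100$ and $101$ this sum is always zero.}\label{tab}
\end{table}

We join the phases with weights $\rho_j$, in two versions.

\emph{Smooth version.} Let $\rho_j$ be the convolution of the indicator of $(j-1,j]$ with a smooth even probability density supported in $[-1/8,1/8]$. Here the first and last intervals are extended to half-lines. Put $J=[5/4,7/4]$.

\emph{Binned version.} Average the smooth weights over $L$ equal bins of width $h=11/L\le1/8$. Let $J$ be the union of the bins contained in $[5/4,7/4]$. In this version all densities are required to be constant on bins. Collapsing each bin to its left endpoint identifies such flows with flows on $\mathcal Y_L$. This does not change $\int x_t$, since the means of $Y(0)$ and $Y(1)$ shift equally.

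In both versions the $\rho_j$ sum to one, each integrates to one over $[0,11]$, and $\rho_j$ vanishes outside $[j-5/4,j+1/4]$. In particular $\rho_2=1$ on $J$.

For bounded probability densities $f$ and $g$ supported in $J$, define the \emph{baseline}
\[
\bar m_0=\sum_j\rho_j\mu_0^j+f\,[110]+g\,[001],\qquad \bar m_1=\sum_j\rho_j\mu_1^j .
\]
Without $f$ and $g$, its stocks are local averages of the linear interpolation of the last column of Table \ref{tab}, with the same values at $0$ and $11$. They are nonnegative, except that those of types $001$ and $110$ may fall as low as $-1$ to the right of $y=3$. The terms $f$ and $g$ have added one unit to each of these two stocks by $y=2$. So all baseline stocks $\bar x_t$ are nonnegative and vanish at $y=11$. For each $z$, the total mass of $p_{0,z}+p_{1,z}$ is $39$.

The baseline is therefore a flow for a distribution $P_{f,g}\in\mathbf P$. Every coordinate of $p_0$ and $p_1$ is at least $1$, so on the original scale the densities are at least $11/39>1/4$. Put $V(f,g)=429\,\lo(P_{f,g})$. By \eqref{eq:lower}, this is the minimum of $\int_0^{11}\sum_tx_t$ over flows.

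Call $(f,g)$ \emph{separated} if every $y$ has a right neighborhood $(y,y+\delta)$ on which $f$ or $g$ vanishes.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $(f,g)$ is separated, then every flow for $P_{f,g}$ has the baseline stocks on $[0,7/4]$.
\end{lemma}

\begin{proof}
By \eqref{eq:obs}, every flow has bounded densities, so its stocks are Lipschitz. Statements about densities hold almost everywhere.

\emph{Step 1: a binding inequality.} Put
\[
a=\min\{p_{0,1},\ p_{0,2}+p_{0,3}\},\qquad b=\max\{0,\ p_{1,2}-p_{1,1}-p_{1,3},\ p_{1,3}-p_{1,1}-p_{1,2}\}.
\]
By \eqref{eq:obs}, $m_{0,010}+m_{0,001}\le a$ and $m_{1,010}+m_{1,001}\ge b$. Therefore
\begin{equation}\label{eq:static}
0\le x_{010}(19/2)+x_{001}(19/2)\le\int_0^{19/2}(a-b).
\end{equation}
In rows 1--10 of Table \ref{tab}, the values of $a$ are $1,1,2,2,2,1,1,1,1,1$, and those of $b$ are $0,0,0,0,0,5,0,0,8,1$. The minimum defining $a$ is attained by its first entry in rows 1--3 and 5--10, and by its second in rows 3--5. The maximum defining $b$ is attained by its first entry in rows 1--5 and 7--8, by its second in rows 5--7, and by its third in rows 8--10.

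Consecutive rows thus share an attaining entry, so $a$ and $b$ are linear along the transitions between phases. On $J$ we have $a=1+g$. Row 10 contributes nothing to $a-b$, and row 11 has no weight on $[0,19/2]$. The right side of \eqref{eq:static} is therefore $12+\int g-13=0$. It follows that
\[
m_{0,010}+m_{0,001}=a,\qquad m_{1,010}+m_{1,001}=b\qquad\text{on }[0,19/2].
\]
On $[0,7/4]$ we have
\[
p_0=(1+g,\ 2+g,\ 2+f+2\rho_1),\qquad p_1=(3,1,1).
\]
There $a=p_{0,1}$, which forces $m_{0,011}=0$ and hence $x_{011}=0$. Also $x_{010}+x_{001}$ is the same for all flows there.

\emph{Step 2: two stocks stay empty.} On $[0,7/4]$, equation \eqref{eq:obs} and $m_{0,011}=0$ give
\begin{align*}
m_{0,100}+m_{0,101}&\le p_{0,2},& m_{1,100}+m_{1,101}&\ge p_{1,1}-p_{1,2},\\
2m_{0,100}+m_{0,101}&\le p_{0,2}+p_{0,3}-p_{0,1},& 2m_{1,100}+m_{1,101}&\ge2p_{1,1}-2p_{1,2}-p_{1,3}.
\end{align*}
Subtracting within each line yields
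\[
\dot x_{100}+\dot x_{101}\le g,\qquad 2\dot x_{100}+\dot x_{101}\le f+2\rho_1 .
\]
Both stocks are nonnegative, so the first inequality keeps them at zero on $[0,5/4]$. Beyond that point $\rho_1=0$. If both vanish at some $y\in[5/4,7/4)$, then by separation one of the two inequalities keeps them at zero on a right neighborhood of $y$. By continuity they vanish on all of $[0,7/4]$.

\emph{Step 3: the remaining stocks.} By \eqref{eq:obs}, the sum of $p_{0,z}+p_{1,z}$ and the derivatives $\dot x_t$ over nonconstant types with $t(z)=1$ does not depend on $z$. So the data determine both
\[
x_{100}+x_{101}-x_{010}-x_{011}\qquad\text{and}\qquad x_{100}+x_{110}-x_{001}-x_{011}.
\]
On $[0,7/4]$, the first expression determines $x_{010}$. Step 1 then determines $x_{001}$, and the second expression determines $x_{110}$. All flows thus have the same six stocks there.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
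Let $(f,g)$ be separated, and let $f',g'$ be bounded probability densities supported in $J$. Let $r,s$ be Lipschitz functions on $J$ that vanish at both endpoints and satisfy
\begin{equation}\label{eq:wedge}
s\le r\le2s,\qquad \dot r\le f',\qquad \dot s\le g',\qquad |\dot r|,|\dot s|\le1/3 .
\end{equation}
In the binned version, suppose also that they are linear on bins. Then
\[
V(f',g')\le V(f,g)-\int_J(r-s)+\|f-f'\|_1+\|g-g'\|_1 .
\]
\end{lemma}

\begin{proof}
Outside $J$, keep an optimal flow for $P_{f,g}$. On $J$, use the baseline for $(f',g')$, and add to its untreated part
\[
\dot r\,\big([100]-[101]-[110]\big)+\dot s\,\big([010]+2[101]-[100]-[001]\big).
\]
Both brackets contribute zero to $p_0$ in \eqref{eq:obs}. The untreated densities of types $100$, $101$, $010$, $110$ and $001$ become
\[
1+\dot r-\dot s,\qquad 1-\dot r+2\dot s,\qquad 1+\dot s,\qquad f'-\dot r,\qquad g'-\dot s .
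\]
All are nonnegative. The two baselines have the same stocks at the endpoints of $J$. By Lemma \ref{lem:rigid}, so does the optimal flow, and the pieces fit together.

Let $\bar x'$ denote the baseline stocks for $(f',g')$. On $J$, the stocks of the five types are
\[
r-s,\qquad 2s-r,\qquad \bar x'_{010}+s,\qquad \bar x'_{110}-r,\qquad \bar x'_{001}-s .
\]
They are nonnegative by \eqref{eq:wedge}, because $s\ge0$, $\bar x'_{110}(y)\ge\int_0^yf'$ and $\bar x'_{001}(y)\ge\int_0^yg'$. So we have a flow for $P_{f',g'}$. On $J$, its total stock exceeds that of the optimal flow by $s-r+\int_0^y(f'+g'-f-g)$. Outside $J$ the stocks agree. Integration gives the claim.
\end{proof}

We use the following move. Suppose $(r,s)=(3u,2u)$ and $u\le u'\le4u/3$. First raise $r$ to $3u'$, and then raise $s$ to $2u'$. The path stays in the wedge throughout. Put $q=3/4$.

\subsection{Proofs of Theorem \ref{thm:smooth} and Corollary \ref{cor:neg}}

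Use the smooth version. Take an interval $[w,w+2\ell]\subset J$, and for $j\ge1$ let $I_j=[w+\ell/(j+1),w+\ell/j]$. By rescaling one fixed function, choose smooth probability densities $\varphi_j^-$ and $\varphi_j^+$ supported inside the left and right halves of $I_j$. For fixed $k$ and $\ell$, their $C^k$ norms are $O(j^{2k+2})$.

For $K\in\{1,2,\dots,\infty\}$, put $c_j=q^j$ for $j<K$. If $K$ is finite, put $c_K=4q^K$ and $c_j=0$ for $j>K$. In every case $\sum_jc_j=3$. A \emph{block} of size $\eta$ and depth $K$ is the pair
\[
\Big(\eta\sum_jc_j\varphi_j^-,\ \ \eta\sum_jc_j\varphi_j^+\Big).
\]
To \emph{prime} the block at a finite index $k\le K$ is to replace $\varphi_k^+$ by $\varphi_k^-$ in its second component. Priming moves mass only within $I_k$, and changes that component by at most $8\eta q^k$ in $L^1$. The weights decay geometrically, so each derivative is bounded by a multiple of $\eta$, uniformly over depths and priming indices. For the same reason, unprimed blocks converge with all derivatives as $K\to\infty$.

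A block primed at $k$ carries the following path. Put $u_j=\eta q^j/3$, and let the path stay at the origin to the left of $I_k$. On $I_k$, set $(\dot r,\dot s)=(3u_k,2u_k)\varphi_k^-$. On $I_j$ for $j<k$, set
\begin{equation}\label{eq:zig}
\dot r=3(u_j-u_{j+1})\varphi_j^-,\qquad \dot s=2(u_j-u_{j+1})\varphi_j^+ .
\end{equation}
On $[w+\ell,w+2\ell]$, return linearly from $(3u_1,2u_1)$ to the origin. Since $u_j=4u_{j+1}/3$ and $3u_j\le\eta c_j$, condition \eqref{eq:wedge} holds once $\eta$ is below a threshold that depends only on $\ell$. The return alone gives
\begin{equation}\label{eq:gain}
\int(r-s)\ge u_1\ell/2=\eta\ell/8 .
\end{equation}
An unprimed block of infinite depth also carries such a path: use \eqref{eq:zig} for all $j$, and note that $u_j\to0$.

Now divide $[5/4,3/2)$, from left to right, into intervals of lengths $2\ell_i=2^{-i-2}$ for $i\ge1$. Choose rational $\eta_i>0$ below the corresponding thresholds, with $3\sum_i\eta_i\le1$. Take them so small that a block of size $\eta_i$ on the $i$th interval has $C^i$ norm at most $2^{-i}$, for any depth and any priming.

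Form $(f,g)$ by adding either the first block alone or all the blocks. Put the remaining mass of $f$ and $g$ in multiples of two fixed smooth bumps with disjoint supports in $(3/2,7/4)$. All the resulting distributions belong to one class $\mathbf S$. If every block has finite depth and none is primed, then $(f,g)$ is separated. Indeed, the bumps have disjoint supports and can accumulate only at $3/2$, from the left.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
(i) Let $P_K$ use only the first block, unprimed and of depth $K$. Apply Lemma \ref{lem:amp} with depth $K$ for $(f,g)$ and infinite depth for $(f',g')$. By \eqref{eq:gain},
\[
429\,\{\lo(P_K)-\lo(P_\infty)\}\ge\eta_1\ell_1/8-o(1).
\]

(ii) Put $\gamma_i=\eta_i\ell_i/8$. For large $n$, let $i(n)$ be the largest $i\le n$ with $\gamma_i\ge858\,\epsilon_n$. Then $i(n)\to\infty$, so $n_i=\max(\{1\}\cup\{n:i(n)=i\})$ is finite. Choose $k_i\ge1$ with
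\[
8\eta_iq^{k_i}\le\min\{\gamma_i/2,\ n_i^{-2}\}.
\]
Let $P$ use all the blocks, unprimed and with depths $K_i=k_i+n_i$.

Take a partition into at most $n$ intervals, and put $i=i(n)$. There are at most $n_i-1$ cut points. So in block $i$, some $I_k$ with $k_i\le k\le K_i$ has no cut point in its interior. Obtain $P'$ by priming block $i$ at $k$. The cell probabilities do not change, and $\|P-P'\|\le\|g-g'\|_1\le n^{-2}$. Lemma \ref{lem:amp} and \eqref{eq:gain} give
\[
\lo(P)-\lo(P')\ge(\gamma_i-\gamma_i/2)/429\ge\epsilon_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:neg}]
Part (i) follows from $\lo(P')\in\Theta_{0,L}(P')=\Theta_{0,L}(P)$. For (ii), the laws of the sample under $P$ and $P'$ differ by at most $1/n$. So $\mathcal C_n$ contains $\lo(P')$ with $P$-probability at least $1-\alpha-o(1)$. For (iii), fix $n$ and let $K\to\infty$. The laws of the sample under $P_K$ and $P_\infty$ merge, while the targets stay at least $c$ apart.

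For (iv), choose the fixed smooth functions in the construction to be computable with all their derivatives. Let the inequality in Theorem \ref{thm:smooth}(i) hold for $K\ge K_0$. Given a Turing machine, let $K$ be $K_0$ plus its running time, which may be infinite. Blocks of depth at least $K'$ differ in $C^k$ by an explicit bound that tends to zero as $K'\to\infty$. Hence the densities of $P_K$ and their derivatives can be computed to any accuracy by running the machine for finitely many steps. Fix a rational number strictly between $\lo(P_\infty)+c/3$ and $\lo(P_\infty)+2c/3$. Comparing it with a $c/3$-approximation to $\lo(P_K)$ would decide whether the machine halts.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:finite}}

Use the binned version and put $k=\lfloor L/120\rfloor$. For large $L$, the interval $J$ has at least $5k+3$ bins, and $kh\ge1/12$. Number these bins from the left. Among the first $4k+2$, let $f$ be uniform on the odd bins and $g$ uniform on the even bins. This pair is separated. Its nonzero values lie between $4$ and an absolute constant.

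Put $u_0=q^kh/9$ and $u_{j+1}=\min\{4u_j/3,\ u_j+h/9\}$. Then $u_k=h/9$, and
\[
kh/27\le u_{2k}\le(k+1)h/9 .
\]
Define a path that is linear on bins, as follows.
\begin{itemize}
\item On bin 1, go from the origin to $(3u_0,2u_0)$. On bin 2, stay there.
\item For $j=1,\dots,2k$, raise $r$ to $3u_j$ on bin $2j+1$, and raise $s$ to $2u_j$ on bin $2j+2$.
\item Return linearly to the origin over the next $k+1$ bins.
\end{itemize}
The path stays in the wedge and has slopes at most $1/3$ in absolute value. The return gives $\int(r-s)\ge(kh)^2/54$.

For $\tau\in(0,1]$, obtain $g'$ by moving mass $2\tau u_0$ of $g$ from bin 2 to bin 1. Then $(\tau r,\tau s)$ satisfies \eqref{eq:wedge} for $(f,g')$. Write $P=P_{f,g}$ and $P'=P_{f,g'}$. Both have conditional cell probabilities between $1/(4L)$ and $C/L$. For large $L$, Lemma \ref{lem:amp} gives
\[
\lo(P)-\lo(P')\ge\tau\{(kh)^2/54-4u_0\}/429\ge c\tau .
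\]

For each $z$, at most two conditional cell probabilities change. Each changes by $2\tau u_0/39$ and is at least $h/39$. So the chi-squared divergence of $P'$ from $P$ is at most $\tau^2q^{2k}$. This also bounds the Kullback--Leibler divergence. By Pinsker's inequality, the probability of any event in the sample differs between $P$ and $P'$ by at most $\sqrt n\,\tau q^k$.

Take $\tau=\min\{1,q^{-k}/(4\sqrt n)\}$. A valid region then contains $\lo(P')$ with $P$-probability at least $1-\alpha-1/4>1/4$. Its expected excess at $P$ is at least $c\tau/4$. This is the lower bound. The upper bound is proved in Appendix \ref{app:cor}. \qed

\subsection{Proof of Theorem \ref{thm:stable}}

We use three published results.
\begin{enumerate}
\item[(H)] For every matrix $A$ there is a constant $H_A$ with this property: whenever $\{\xi:A\xi\le b\}$ is nonempty, every $\xi_0$ is within $H_A|(A\xi_0-b)_+|$ of it (Hoffman, 1952).
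\item[(S)] Suppose $A$ has $N$ columns, and the inverses of its nonsingular submatrices have entries at most $\beta$ in absolute value. If $A\xi\le b$ is feasible, then every solution of $A\xi\le b'$ is within $N\beta|b-b'|_\infty$ of a solution in the maximum norm (Schrijver, 1986, Theorem 10.5).
\item[(F)] A signed flow on a finite network is a sum of flows along simple cycles and simple paths, each agreeing with it in sign on every arc used. The paths join nodes of positive net supply to nodes of negative net supply. Their total value is half the $\ell^1$ norm of the net supplies (Ahuja, Magnanti and Orlin, 1993, Theorem 3.5, after reversing the arcs with negative flow).
\end{enumerate}

We first work on a grid $\mathcal Y_K$. A flow is then a sequence of vectors $m(1),\dots,m(K)\in\mathbf R^{\mathcal O}$ satisfying
\begin{equation}\label{eq:sys}
\begin{gathered}
Bm(i)=p(i),\qquad m(i)\ge0,\qquad x(i)=x(i-1)+Gm(i),\\
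x(0)=x(K)=0,\qquad x_a(i)\ge0\ \text{ for }a\in\mathcal A .
\end{gathered}
\end{equation}
Here $p(i)$ collects the conditional probabilities at the $i$th grid point, and $\mathcal A$ indexes the stocks subject to an order restriction. The matrices $B$ and $G$ have entries in $\{0,\pm1\}$ and do not depend on $K$. Let $m^0$ be any flow for $P$, and let $m'$ be the flow of $Q'$, with data $p'$ and stocks $x'$. Then $\sum_i|p(i)-p'(i)|_1=|\mathcal Z|\epsilon$.

\paragraph{Part (i).} Here $\mathcal A$ is empty. The argument is a real-valued form of the bounded complexity of repeated-block systems (Santos and Sturmfels, 2003).

By (H), there are $m^1(i)\ge0$ with $Bm^1(i)=p(i)$ and $|m^1(i)-m'(i)|\le C|p(i)-p'(i)|$. In particular $|G\sum_im^1(i)|\le C\epsilon$. Let $\Gamma$ be a finite subset of $\ker B$ that contains generators of the intersection of $\ker B$ with each closed orthant. Write
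\[
m^0(i)-m^1(i)=\sum_{v\in\Gamma}\lambda_v(i)\,v,\qquad\lambda_v(i)\ge0,
\]
using for each $i$ only generators from one orthant. Put $\Lambda_v=\sum_i\lambda_v(i)$. The system
\[
0\le\xi\le\Lambda,\qquad\sum_v\xi_vGv=-G\sum_im^1(i)
\]
is solved by $\xi=\Lambda$, and $\xi=0$ violates it by at most $C\epsilon$. Its matrix does not depend on $K$. So by (H) it has a solution with $|\xi|\le C\epsilon$. With $0/0=0$, set
\[
m(i)=m^1(i)+\sum_v(\xi_v/\Lambda_v)\lambda_v(i)\,v .
\]
Each coordinate lies between those of $m^1(i)$ and $m^0(i)$. Thus $m$ is a flow for $P$, and $\sum_i|m(i)-m'(i)|\le C\epsilon$.

To build $Q$, give type $t$ probability $\pi_t$. If $\pi_t,\pi_t'>0$, draw $R_o$ from $Q'$ given $R_t=t$. Then redraw each $Y(d)$ with $d\in t(\mathcal Z)$, using a maximal coupling of $m'_{d,t}/\pi_t'$ with $m_{d,t}/\pi_t$. If $\pi_t'=0$, use any joint law with the required marginals. This gives $\|Q-Q'\|\le C\epsilon$.

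\paragraph{Part (ii).} Take $K=L$, and write \eqref{eq:sys} as a system of inequalities in the $O(L)$ variables $(m,x)$. Each row is an integer vector of bounded norm. By Cramer's rule and Hadamard's inequality, (S) applies with $\beta=e^{CL}$. Lemma \ref{lem:flow} gives the first bound.

Now let $\mathcal Z=\{1,2\}$. Build a network with a node $(i,d,1)$ of supply $p_{d,1}(i)$ and a node $(i,d,2)$ of demand $p_{d,2}(i)$, for each $i$ and $d$.
\begin{itemize}
\item For $t=(d,d)$, add an arc $(i,d,1)\to(i,d,2)$ carrying $m_{d,t}(i)$.
\item For $t=(d,e)$ with $d\ne e$, add nodes $(i,t)$ and arcs $(i,d,1)\to(i,t)\to(i,e,2)$ carrying $m_{d,t}(i)$ and $m_{e,t}(i)$. For $i<K$, also add an arc $(i,t)\to(i+1,t)$ carrying $x_{t,d,e}(i)$.
\end{itemize}
System \eqref{eq:sys} is conservation at every node, together with sign restrictions on individual arcs. Decompose the difference between the network flows $m'$ and $m^0$ by (F). Let $m^1$ be $m^0$ plus the cycles. It has the supplies of $P$, and on every arc it lies between $m^0$ and $m'$. So it is a flow for $P$. The omitted paths are simple and have total value $\epsilon$. Hence
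\begin{equation}\label{eq:state}
|m^1(i)-m'(i)|_\infty\le\epsilon,\qquad|x^1(i)-x'(i)|_\infty\le\epsilon\qquad\text{for all }i .
\end{equation}
Summing the first inequality over $i$ and applying Lemma \ref{lem:flow} gives the second bound.

\paragraph{Part (iii).} We may assume $\epsilon>0$. Put $N=\lceil\sqrt{M/\epsilon}\,\rceil$, let $K=kN$, and round all outcomes down to $\mathcal Y_K$. Rounding preserves $\mathcal R$ and does not increase total variation distances. So \eqref{eq:state} holds for the rounded problem. The variation bound gives
\begin{equation}\label{eq:bv}
\sum_i|p(i+1)-p(i)|\le CM/K .
\end{equation}
Divide the grid into $N$ windows of $k$ consecutive points. Below, $|\cdot|$ is the Euclidean norm.

\emph{Step 1: a flow of small variation.} Among flows for $P$ with the same total as $m^1$ in every window, let $m^2$ minimize $\sum_i|m(i)|^2$. We claim that, for $i$ and $i+1$ in the same window,
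\begin{equation}\label{eq:reg}
|m^2(i+1)-m^2(i)|\le C|p(i+1)-p(i)| .
\end{equation}
Put $\Delta=m^2(i+1)-m^2(i)$. Let $\mathcal K$ be the cone of vectors $v$ such that
\[
v_o\ge0\text{ if }m^2_o(i)=0,\qquad v_o\le0\text{ if }m_o^2(i+1)=0,\qquad (Gv)_a\ge0\text{ if }a\in\mathcal A\text{ and }x_a^2(i)=0 .
\]
Since $G\Delta=x^2(i+1)-2x^2(i)+x^2(i-1)$, we have $\Delta\in\mathcal K$.

Take $v\in\mathcal K\cap\ker B$. Add $\tau v$ to $m^2(i)$ and subtract it from $m^2(i+1)$. Among the stocks, this changes only $x^2(i)$, by $\tau Gv$. It is therefore feasible for small $\tau>0$, and it preserves the window totals. Minimality gives $\langle\Delta,v\rangle\le0$.

Only finitely many cones $\mathcal K$ can occur, whatever the value of $K$. So by (H), some $v\in\mathcal K\cap\ker B$ has $|\Delta-v|\le C|B\Delta|$. Then
\[
|\Delta|^2\le\langle\Delta,\Delta-v\rangle\le C|\Delta|\,|B\Delta|,
\]
which proves \eqref{eq:reg}.

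\emph{Step 2: correcting the window totals.} Fix a window $I$. Let $\omega_I$ be the sum of $|p(i+1)-p(i)|$ over consecutive pairs in $I$. Put
\[
\sigma=\sum_{i\in I}m^2(i),\qquad\sigma'=\sum_{i\in I}m'(i),\qquad\underline\sigma=k\min_{i\in I}m^2(i),
\]
with the minimum taken coordinatewise. By \eqref{eq:reg}, $|\sigma-\underline\sigma|\le Ck\omega_I$. Consider the system
\[
Bv=0,\qquad Gv=0,\qquad v\ge-\underline\sigma,
\]
which is solved by $v=0$. The vector $\sigma'-\sigma$ nearly solves it. First, $|B(\sigma'-\sigma)|\le C\epsilon$. Second, $|G(\sigma'-\sigma)|\le C\epsilon$ by \eqref{eq:state}, because $x^2=x^1$ at the ends of each window. Third, $\sigma'-\sigma\ge-\underline\sigma-(\sigma-\underline\sigma)$. By (H), some solution $v_I$ satisfies
\[
|\sigma+v_I-\sigma'|\le C(\epsilon+k\omega_I).
\]

Set $m(i)=m^2(i)+v_I/k$ for $i\in I$. This is nonnegative and has the same data and stocks as $m^2$, so it is a flow for $P$. By \eqref{eq:bv}, the differences between its window totals and those of $m'$ sum to at most $C(N\epsilon+M/N)$. This bounds the differences between their distribution functions at all window ends. Inside a window, the difference can grow by at most the mass of the two flows in that window, and each window has length $1/N$. Therefore
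\[
\dd(m,m')\le C(N\epsilon+M/N+1/N)\le C\sqrt{M\epsilon}.
\]
Lemma \ref{lem:flow} gives a distribution $Q_K$ with the required bound for the rounded problem.

\paragraph{Passing to $[0,1]$.} In parts (i) and (iii), apply the grid result to the rounded distributions and let $K\to\infty$. Along a subsequence, $Q_K$ converges weakly to some $Q$. Since $\mathcal R$ is closed, $Q\in\mathbf Q$. Since $Q\mapsto P_Q$ is weakly continuous, $P_Q=P$. The bounds pass to the limit because $\dd$ is weakly continuous and the total variation norm is weakly lower semicontinuous. \qed

\subsection{Proofs of the remaining results}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:pos} and of the upper bound in Theorem \ref{thm:finite}]
Use $L$ equal bins, which are single points when $\mathcal Y=\mathcal Y_L$. By the Cauchy--Schwarz inequality, the expected $\ell^1$ error of the empirical cell probabilities is at most $\delta_n=(L|\mathcal D||\mathcal Z|/n)^{1/2}$. Let $\mathcal C_n$ be the set of values $\theta(Q')$, over $Q'\in\mathbf Q$ whose cell probabilities are within $\delta_n/\alpha$ of the empirical ones. By Markov's inequality, $\mathcal C_n$ contains $\Theta_0(P)$ with probability at least $1-\alpha$. Every such $Q'$ has cell probabilities within a common random distance $\delta$ of those of $P$, where $E\delta\le(1+1/\alpha)\delta_n$. For $\mathcal Y=\mathcal Y_L$, Theorem \ref{thm:stable}(i) and (ii) now give the three upper bounds on $e_{n,L}$. The excess never exceeds $2$.

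Let $\mathcal Y=[0,1]$, and let $Q'$ have cell probabilities within $\delta$ of those of $P$. Round its potential outcomes down to $\mathcal Y_L$, and add to all of them the same independent uniform variable on $[0,1/L)$. The result lies in $\mathbf Q$, and $\theta$ changes by at most $1/L$. Its observed distribution has densities that are constant on bins, so it is within $\delta+CM/L$ of $P$. By Theorem \ref{thm:stable},
\[
\operatorname{dist}(\theta(Q'),\Theta_0(P))\le
\begin{cases}
C\{M(\delta+M/L)\}^{1/2}&\text{in Example \ref{ex:two}},\\
C(\delta+M/L)&\text{in Example \ref{ex:none}}.
\end{cases}
\]
For (i), take $\delta=0$ and use the two facts about $\Theta_{0,L}$ in Section \ref{sec:setup}. For (ii), take $L=\lceil n^{1/3}\rceil$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relax}]
Put $\epsilon=\|P-P_{Q'}\|$. Apply Theorem \ref{thm:stable}(i) to the model with the same $\mathcal T$ and no order restrictions. It gives $Q''$ with $P_{Q''}=P$ and $\|Q''-Q'\|\le C\epsilon$. Hence $Q''\{R\notin\mathcal R\}\le\kappa+C\epsilon$. Take $Q^0\in\mathbf Q$ with $P_{Q^0}=P$, and put $\lambda=C\epsilon/(\kappa+C\epsilon)$. Then $Q=(1-\lambda)Q''+\lambda Q^0$ lies in $\mathbf Q^\kappa$, generates $P$, and satisfies $\|Q-Q'\|\le C\epsilon+2\lambda$.
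\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahuja, R. K., T. L. Magnanti and J. B. Orlin (1993). \emph{Network Flows}. Prentice Hall.
\item Anderson, E. J. and P. Nash (1987). \emph{Linear Programming in Infinite-Dimensional Spaces}. Wiley.
\item Bai, Y., S. Huang, S. Moon, A. Santos, A. M. Shaikh and E. J. Vytlacil (2024). Inference for treatment effects conditional on generalized principal strata using instrumental variables. arXiv:2411.05220, revised version.
\item Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92, 1171--1176.
\item Bernard, A. and A. El Kharroubi (1991). R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\mathbf R^n$. \emph{Stochastics and Stochastics Reports} 34, 149--167.
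\item Boushehrian, A., M. R. Badri, S. Akbari and N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.
\item Fang, Z., A. Santos, A. M. Shaikh and A. Torgovitsky (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica} 91, 299--327.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.
\item Kaido, H. and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.
\item Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. \emph{Journal of Econometrics} 225, 231--253.
\item Kline, P. and C. R. Walters (2016). Evaluating public programs with close substitutes: The case of Head Start. \emph{Quarterly Journal of Economics} 131, 1795--1848.
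\item Machado, C., A. M. Shaikh and E. J. Vytlacil (2019). Instrumental variables and the sign of the average treatment effect. \emph{Journal of Econometrics} 212, 522--555.
\item Manski, C. F. (1997). Monotone treatment response. \emph{Econometrica} 65, 1311--1334.
\item Manski, C. F. and J. V. Pepper (2000). Monotone instrumental variables: With an application to the returns to schooling. \emph{Econometrica} 68, 997--1010.
\item Mirzanejad, I. (2026). Preserve the target, relax the sharpness: Certified compression for scalable instrumental variable partial identification. arXiv:2612.43569.
\item Santos, F. and B. Sturmfels (2003). Higher Lawrence configurations. \emph{Journal of Combinatorial Theory, Series A} 103, 151--164.
\item Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.
\item Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.
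\end{list}

\end{document}
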